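# One-Sided Wide Dependence: A Sharp Lower Tail Inequality and an Exact Test for Strong Consistency in Nonparametric Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study mean zero random variables that are widely upper orthant dependent, with no condition on lower orthants. We prove a polynomial lower tail inequality for their sums and show that its order is attained by random signs. For bounded variances and regular norming sequences, a single series test decides whether the strong law holds for every sequence with given dominating coefficients. In fixed design regression driven by one such error sequence, the same test gives the exact size of weights that guarantees strong consistency. For equispaced design and Lipschitz regression functions, it also determines which regular almost sure rates can be guaranteed by any estimator. The rate $n^{-1/4}$ cannot, even when all upper coefficients equal one and the errors have exponential tails.

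## 1. Introduction

Let $S_n=\sum_{i=1}^n\varepsilon_i$ be a sum of centered random variables. A bound on their upper orthant probabilities gives a Bernstein-type estimate for the upper tail of $S_n$, and a bound on the lower orthant probabilities does the same for the lower tail. Consistency proofs normally use both. This paper determines what remains when only one is available. By symmetry, we treat upper orthants.

### 1.1. Brief Review

We work with the regression model

$$Y_{ni}=f(x_{ni})+\varepsilon_i,\qquad 1\le i\le n,\tag{1}$$

where the design points are nonrandom elements of a compact set $A\subset\mathbb R^p$. Georgiev's weighted estimator [1] is

$$f_n(x)=\sum_{i=1}^nW_{ni}(x)Y_{ni}.\tag{2}$$

Shen [2] proved a Bernstein-type inequality for widely dependent variables and applied it to weights of size $O(n^{-1/2}\log^{-3/2}n)$. The conclusions were strong consistency under bounded second moments and the almost sure rate $n^{-1/4}$ under bounded fourth moments. In [2], "widely dependent" is a joint name for the upper, lower and two-sided orthant conditions, and the upper tail inequality involves only the upper coefficient $g_U$. The regression theorems, however, also restrict the lower coefficient $g_L$, through $\log\max\{g_U(n),g_L(n)\}=o(\log^{3/2}n)$. This suggests our question: *is one orthant enough?*

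Wang et al. [3], Chen et al. [4], Chen and Sung [5] and Zhu et al. [6] developed the limit theory further under the two-sided condition. Under that condition He [7] obtained regression rates approaching $n^{-1/3}$. One-sided conditions are well known to control the matching tail; see Panconesi and Srinivasan [8], Lita da Silva [9] and Zhang [10].

For the opposite tail, the closest results known to us concern $g_U\equiv1$. The variables are then pairwise negatively quadrant dependent, so Chebyshev's inequality applies. For bounded variances, Wu's maximal inequality [11] gives $S_n/b_n\to0$ a.s. when $b_n\uparrow\infty$ and $\sum b_n^{-2}\log^2n<\infty$. See [12, 13] for more recent strong laws under such pairwise conditions. We know of no earlier necessary and sufficient condition for the one-sided class.

Our answer is expressed through

$$J(b)=\sum_{n=1}^\infty(\lambda_n-\lambda_{n-1})\Big(\sum_{i\ge n}b_i^{-2}\Big)^{1/2},\qquad \lambda_n=\sqrt{1+\log g_U(n)},\quad\lambda_0=0.\tag{3}$$

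Suppose that $b_n/\sqrt n$ is nondecreasing and $b_n/n\downarrow0$. Consider all mean zero error sequences with bounded variances and given nondecreasing upper coefficients $g_U$. Each of the following holds throughout this class **if and only if $J(b)<\infty$**:

- $S_n/b_n\to0$ a.s. (Theorem 7).
- Every estimator (2) with weights $O(1/b_n)$ that satisfies conditions $(A_1)$–$(A_3)$ of Section 3 is strongly consistent at continuity points of $f$ (Theorem 8 and Corollary 11).
- For $x_{ni}=i/n$ and a given $x\in(0,1]$, some estimator based on $Y_{n1},\dots,Y_{nn}$, linear or not, has error $O(\sqrt{b_n/n})$ a.s. for every Lipschitz $f$ (Theorem 10 and Corollary 11).

In particular, in model (1) the consistency theorem of [2] survives the removal of the lower orthant condition, and it even allows faster growth of $g_U$. Its rate theorem does not survive, whichever estimator is used.

### 1.2. Concepts of One-Sided Wide Dependence

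The following notion is due to Wang et al. [14].

**Definition 1.** A random vector $(X_1,\dots,X_n)$ *has upper coefficient* $G\ge1$ if, for all real $t_1,\dots,t_n$,

$$P(X_1>t_1,\dots,X_n>t_n)\le G\prod_{i=1}^nP(X_i>t_i).\tag{4}$$

A sequence is *widely upper orthant dependent* (WUOD) with coefficients $g_U$ if, for each $n$, its first $n$ terms have upper coefficient $g_U(n)$. When $g_U\equiv1$, it is *negatively upper orthant dependent* (NUOD).

The lower coefficients $g_L$ are defined in the same way with "$\le t_i$" in place of "$>t_i$".

**Proposition 2.** *Let $(X_1,\dots,X_n)$ have upper coefficient $G$.*

(1) *Its subvectors, its permutations, and its images under coordinatewise nondecreasing maps have upper coefficient $G$.*

(2) *Joining it to an independent vector with upper coefficient $G'$ gives upper coefficient $GG'$.*

(3) $E\exp(\sum_iX_i)\le G\prod_iEe^{X_i}$.

Part (3) and the assertion about monotone maps are from [14]; see also [2, Proposition 2]. The rest follows directly from (4).

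**Corollary 3.** *Suppose in addition that $EX_i^2<\infty$ and $X_i\le a$ for all $i$, where $a\ge0$. Then*

$$E\exp\Big\{\sum_i(X_i-EX_i)\Big\}\le G\exp\Big\{\kappa\sum_iEX_i^2\Big\}\tag{5}$$

*with $\kappa=e^a$. If $a\le1$, one may take $\kappa=1$.*

Indeed, $e^y\le1+y+\kappa y^2$ for $y\le a$, so $Ee^{X_i}\le\exp(EX_i+\kappa EX_i^2)$.

Section 2 contains the lower tail inequality and the strong law. Section 3 treats regression.

Since $g_U(n)$ can be replaced by $\inf_{m\ge n}g_U(m)$, we fix a nondecreasing sequence $g_U\ge1$. We write $\mathcal U$ for the class of WUOD sequences with these coefficients, $E\varepsilon_n=0$ and $\sup_nE\varepsilon_n^2<\infty$. A *fair sign* equals $\pm1$ with probability $1/2$ each. The letters $c,C$ stand for positive constants that may change from line to line, $\asymp$ denotes equality up to such constants, and $S_0=0$. Norming sequences will satisfy

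$(B)$ $\quad b_n>0$, $\ b_n/\sqrt n$ is nondecreasing, and $b_n/n$ is nonincreasing with limit $0$.

Under $(B)$, the sequence $b_n$ increases to infinity and $b_{2n}\le2b_n$.

## 2. Lower Tail Inequality and Strong Law for WUOD Random Variables

A large negative value of a centered sum must be balanced by a positive conditional mean on the rest of the probability space. The upper orthant condition limits that mean, which leads to the following bound.

**Theorem 4.** (i) *Let $(\varepsilon_1,\dots,\varepsilon_n)$ have mean zero, upper coefficient $G$, and $B_n^2=\sum_iE\varepsilon_i^2<\infty$. Then for $z>0$,*

$$P(S_n\le-z)\le\frac{4B_n^2}{z^2}+\frac{2B_n\sqrt{\log G}}{z}.\tag{6}$$

(ii) *For every $G\ge1$ and $1\le z\le n/4$, there is a vector of $n$ fair signs with upper coefficient $G$ and the following property. With probability at least*

$$c\min\Big\{1,\ \frac n{z^2}+\frac{\sqrt{n\log G}}z\Big\},\tag{7}$$

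*we have $S_n\le-z$ and at least $2z$ consecutive coordinates equal $-1$. The constant $c$ is absolute.*

*Proof.* Put $L=\log G$.

(i) We may assume $B_n>0$. Let $H=\{S_n>-z\}$ and $q=1-P(H)$; then $q<1$ because $ES_n=0$. For $s>1/z$, put

$$T=\sum_i\min\{s\varepsilon_i,1\},\qquad \mu=-ET=\sum_iE(s\varepsilon_i-1)^+\le s^2B_n^2.$$

Outside $H$ we have $T\le-sz$, so $E[TI(H)]\ge qsz-\mu$. Jensen's inequality on $H$ and (5) give

$$\log(1-q)+\frac{qsz-\mu}{1-q}\le\log Ee^T\le L+s^2B_n^2-\mu.$$

Multiply by $1-q$ and use $(1-q)\log(1-q)\ge-q$. This gives

$$q(sz-1)\le(1-q)(L+s^2B_n^2)+q\mu\le L+s^2B_n^2.$$

With $\beta=B_n/z$ and $s=2/z+\sqrt L/B_n$, we obtain

$$q\le\beta\,\frac{L+(2\beta+\sqrt L)^2}{\beta+\sqrt L}\le4\beta^2+2\beta\sqrt L.$$

(ii) For odd integers $1\le d\le k$, define a vector of $k$ signs as follows. With probability $p=d/(k+d)$, all signs are negative. Otherwise a uniformly chosen set of $(k+d)/2$ signs is positive and the rest are negative, so their sum is $d$. The case $k=3$, $d=1$ is the classical example of Ebrahimi and Ghosh [15] separating the two orthant conditions.

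For $1\le j\le(k+d)/2$, any $j$ specified signs are all positive with probability

$$\frac k{k+d}\prod_{l=0}^{j-1}\frac{(k+d)/2-l}{k-l}=2^{-j}\prod_{l=1}^{j-1}\Big(1+\frac{d-l}{k-l}\Big).\tag{8}$$

For larger $j$ the probability is zero. Taking $j=1$ shows that the signs are fair. In the last product, factors with $l\ge d$ are at most $1$ and the others are at most $1+d/k$. So the vector has upper coefficient $e^{d(d-1)/k}$.

Now let $k$ be the least odd integer with $k\ge2z$, so that $k\le4z\le n$. Set

$$M=\min\Big\{\Big\lfloor\frac nk\Big\rfloor,\frac{k+1}2\Big\},\qquad\delta=\min\Big\{\sqrt{\frac L{2n}},\frac1{3M}\Big\},\qquad d=2\Big\lfloor\frac{\delta k}2\Big\rfloor+1.$$

Then $d\ge\max\{1,\delta k/2\}$ and $d-1\le\delta k$. Also, either $d=1$ or $d\le3\delta k/2\le k/(2M)$. Hence

$$d\le k,\qquad(M-1)d\le k/2,\qquad d(d-1)\le2\delta^2k^2.$$

Join $M$ independent copies of the vector above and $n-Mk$ further independent fair signs. The result has upper coefficient $e^{2Mk\delta^2}\le G$.

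Suppose that some copy is entirely negative and that the additional signs have nonpositive sum. Then $S_n\le-k+(M-1)d\le-z$, and the required run is present. This event has probability at least $(1-e^{-Mp})/2\ge\min\{1,Mp\}/4$, and

$$Mp\ge\frac{Md}{2k}\ge\max\Big\{\frac M{2k},\frac{M\delta}4\Big\}.$$

If $M=(k+1)/2$ or $\delta=1/(3M)$, the right side is at least $1/12$. Otherwise $M\ge n/(2k)$ and $\delta=\sqrt{L/(2n)}$, so it is at least $c(n/k^2+\sqrt{nL}/k)$. Since $k\le4z$, (7) follows. □

For the strong law we need a maximal inequality. Its proof uses chaining with level-dependent truncation, a method of Ossiander [16]; see also Rio [17]. We arrange the argument so that only upper tails are estimated.

**Lemma 5.** *Under the assumptions of Theorem 4(i), with $\lambda=\sqrt{1+\log G}$,*

$$E\max_{k\le n}|S_k|\le76\lambda B_n.$$

*Proof.* Discard variables of variance zero and normalize so that $B_n=1$. Split $[0,1)$ into consecutive intervals $\Delta_i$ of lengths $E\varepsilon_i^2$. For an interval $D\subset[0,1)$ and a function $h$, put

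$$w_i(D)=\frac{|D\cap\Delta_i|}{|\Delta_i|},\qquad S(h,D)=\sum_iw_i(D)\,[h(\varepsilon_i)-Eh(\varepsilon_i)].$$

Thus $0\le w_i(D)\le1$ and $\sum_iw_i(D)E\varepsilon_i^2=|D|$. For $l\ge0$, let

$$\rho_l=2^{-l/2}(l+\lambda^2)^{1/2},\qquad a_l=2^{-l}/\rho_l,$$

and let $M_l(h)$ be the maximum of $S(h,D)^+$ over the $2^l$ dyadic intervals of length $2^{-l}$.

If $h$ is nondecreasing and $|h(y)|\le\min\{|y|,a_l\}$, then (5) gives

$$Ee^{M_l(h)/a_l}\le1+2^lGe^{l+\lambda^2}\le e^{2(l+\lambda^2)}.$$

By Jensen's inequality,

$$EM_l(h)\le2\rho_l.\tag{9}$$

Let $h_l(y)=\max\{-a_l,\min\{y,a_l\}\}$ and $d_l=h_{l-1}-h_l$. The function $d_l$ is nondecreasing, and $|d_l(y)|\le\min\{|y|,a_{l-1},y^2/a_l\}$. For $t\in[0,1)$, put $t_l=2^{-l}\lfloor2^lt\rfloor$. Since $S(h_l,[t_l,t))\to0$, telescoping yields

$$S(h_0,[0,t))=\sum_{l\ge1}\big\{S(h_l,[t_{l-1},t_l))+S(d_l,[t_{l-1},t))\big\}.$$

The first term in braces is at most $M_l(h_l)$. If $D$ is the dyadic interval of length $2^{1-l}$ containing $t$, the second is at most

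$$\sum_iw_i(D)[d_l^+(\varepsilon_i)+Ed_l^-(\varepsilon_i)]=S(d_l^+,D)+\sum_iw_i(D)E|d_l(\varepsilon_i)|\le M_{l-1}(d_l^+)+2\rho_l.$$

Replacing $h_0$ by the identity changes $S(h_0,[0,t))$ by at most $\sum_i(\varepsilon_i^2+E\varepsilon_i^2)/a_0$, which has mean $2\rho_0$. The resulting function of $t$ interpolates $S_0,\dots,S_n$ linearly. Therefore (9) gives

$$E\max_{0\le k\le n}S_k\le6\sum_{l\ge0}\rho_l\le6\lambda\sum_{l\ge0}2^{-l/2}\sqrt{l+1}\le38\lambda.$$

Finally, $ES_n=0$ implies $E\max_k(-S_k)=E\max_k(S_n-S_k)$. This is also at most $38\lambda$, by the same bound for the reversed vector. □

Next we rewrite the test. From (3),

$$J(b)=\int_0^\infty\Big(\sum_{i:\lambda_i>u}b_i^{-2}\Big)^{1/2}du.$$

For any numbers $a_i\ge0$ and $\mu_i\ge1$, put $V_m^2=\sum_{i:\,2^m\le\mu_i<2^{m+1}}a_i^2$. Then

$$\frac12\sum_{m\ge0}2^mV_m\le\int_0^\infty\Big(\sum_{i:\mu_i>u}a_i^2\Big)^{1/2}du\le2\sum_{m\ge0}2^mV_m.\tag{10}$$

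Indeed, the integrand is at least $V_m$ on $[2^{m-1},2^m)$, and it is everywhere at most $\sum_mV_mI(u<2^{m+1})$.

When $J(b)=\infty$, the next lemma divides $\log g_U$ among the blocks $(2^j,2^{j+1}]$ so that the probabilities (7) have a divergent sum.

**Lemma 6.** *Assume $(B)$ and $J(b)=\infty$. There are $\ell_j\ge0$ and $z_j>0$, $j\ge0$, such that $z_j/b_{2^j}\to\infty$, $z_j/2^j\to0$, and*

$$\sum_{i\le j}\ell_i\le\log g_U(2^j)\ \ \text{for all }j,\qquad\sum_j\min\Big\{1,\frac{2^j}{z_j^2}+\frac{\sqrt{2^j\ell_j}}{z_j}\Big\}=\infty.\tag{11}$$

*Proof.* Let $\beta_j=2^{j/2}/b_{2^j}$. It suffices to find $\ell_j$ satisfying the first part of (11) with $\sum_j(\beta_j^2+\beta_j\sqrt{\ell_j})=\infty$. We can then take $z_j=K_jb_{2^j}$ with $K_j\to\infty$ slowly enough. If $\sum\beta_j^2=\infty$, take $\ell_j=0$.

Otherwise let $\Gamma_m=\{j:2^m\le\lambda_{2^j}<2^{m+1}\}$ and $U_m^2=\sum_{j\in\Gamma_m}\beta_j^2<\infty$. For $2^{j-1}<i\le2^j$ we have $\lambda_i\le\lambda_{2^j}$ and $b_i\ge b_{2^j}/2$. Consequently

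$$\sum_{i:\lambda_i>u}b_i^{-2}\le4\sum_{j:\lambda_{2^j}>u}\beta_j^2,$$

and (10) shows that $\sum_{m\ge1}2^mU_m=\infty$.

Put $\ell_j=0$ on $\Gamma_0$, and $\ell_j=4^m\beta_j^2/(2U_m^2)$ on $\Gamma_m$ for $m\ge1$. For $j\in\Gamma_m$,

$$\sum_{i\le j}\ell_i\le\tfrac23(4^m-1)\le\lambda_{2^j}^2-1=\log g_U(2^j).$$

Moreover, $\sum_j\beta_j\sqrt{\ell_j}=2^{-1/2}\sum_{m\ge1}2^mU_m=\infty$. □

**Theorem 7.** *Assume $(B)$.*

(i) *If $J(b)<\infty$, then for every sequence in $\mathcal U$, the series $\sum\varepsilon_n/b_n$ converges a.s. and $\max_{k\le n}|S_k|=o(b_n)$ a.s.*

(ii) *If $J(b)=\infty$, let $z_j$ be as in Lemma 6. There is a sequence of fair signs in $\mathcal U$ such that, almost surely, infinitely many blocks $(2^j,2^{j+1}]$ contain at least $2z_j$ consecutive terms equal to $-1$. In particular, $\limsup|S_n|/b_n=\infty$ a.s.*

*Proof.* (i) Each set $I_m=\{i:2^m\le\lambda_i<2^{m+1}\}$ is an interval of integers, possibly empty or infinite. Apply Lemma 5 to $\varepsilon_i/b_i$ on its finite subintervals and use monotone convergence. This gives

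$$E\sup_{n>N}\Big|\sum_{N<i\le n}\frac{\varepsilon_i}{b_i}\Big|\le C\sum_{m\ge0}2^m\Big(\sum_{i\in I_m,\ i>N}b_i^{-2}\Big)^{1/2}.$$

By (10) and dominated convergence, the right side tends to zero as $N\to\infty$. So the series converges a.s., and Kronecker's lemma gives $S_n=o(b_n)$ a.s. The maximal form follows because $b_n\uparrow\infty$.

(ii) For each large $j$, fill the block $(2^j,2^{j+1}]$ with the vector of Theorem 4(ii) for $n=2^j$, $z=z_j$ and $G=e^{\ell_j}$. Take the blocks independent, and use independent fair signs at the finitely many remaining indices.

If $2^j<n\le2^{j+1}$, the first $n$ terms have upper coefficient $\exp(\sum_{i\le j}\ell_i)\le g_U(n)$. So the sequence belongs to $\mathcal U$. The runs occur infinitely often by (7), (11) and the second Borel–Cantelli lemma. At one end of such a run, $|S_n|\ge z_j$ while $b_n\le2b_{2^j}$. □

For bounded $g_U$, the test reduces to $\sum b_n^{-2}<\infty$. Thus NUOD fair signs can, infinitely often, have a negative run longer than $\sqrt{n\log n}$ among their first $n$ terms. Their positive runs have length $O(\log n)$ a.s., by (4) and the Borel–Cantelli lemma.

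More generally, if $R_n^2=\sum_{i\ge n}b_i^{-2}$ is finite, then

$$J(b)=\sum_n\lambda_n(R_n-R_{n+1})\asymp\sum_n\frac{\lambda_n}{b_n^2R_n}.\tag{12}$$

For $\nu\ge0$ we obtain the following thresholds.

| Order of $1+\log g_U(n)$ | Order of $b_n$ | $J(b)<\infty$ exactly when |
|---|---|---|
| $\log^an$, $\ a\ge0$ | $n^{1/2}\log^\nu n$ | $\nu>(1+a)/2$ |
| $n^a$, $\ 0<a<1$ | $n^{(1+a)/2}\log^\nu n$ | $\nu>1$ |

## 3. Strong Consistency and Almost Sure Rates in Regression Models with WUOD Errors

Fix $x\in A$ and write $W_{ni}=W_{ni}(x)$. We impose the following conditions on the weights:

$(A_1)$ $\sum_iW_{ni}\to1$;

$(A_2)$ $\sum_i|W_{ni}|\le C$ and $\max_i|W_{ni}|=O(1/b_n)$;

$(A_3)$ $\sum_i|W_{ni}|\,|f(x_{ni})-f(x)|\,I(\|x_{ni}-x\|>\sigma)\to0$ for every $\sigma>0$.

The weights may have either sign, and different rows need not be related.

**Theorem 8.** *Assume $(B)$, $(A_1)$–$(A_3)$ and $J(b)<\infty$. If the errors in (1) belong to $\mathcal U$ and $f$ is continuous at $x$, then $f_n(x)\to f(x)$ a.s.*

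*Proof.* Continuity and $(A_1)$–$(A_3)$ give $Ef_n(x)\to f(x)$. It remains to prove $\sum_iW_{ni}\varepsilon_i\to0$ a.s. By separating positive and negative weights and rescaling, we may assume

$$E\varepsilon_i^2\le1,\qquad0\le W_{ni}\le1/b_n,\qquad\sum_iW_{ni}\le1.$$

Apply (10) with $a_i=1/b_i$ and $\mu_i=\lambda_i$. It gives $\sum_i\lambda_i^2/b_i^2\le\sum_m4^{m+1}V_m^2<\infty$. By $(B)$,

$$\frac{n\lambda_n^2}{b_n^2}\le4\sum_{n<i\le2n}\frac{\lambda_i^2}{b_i^2},\qquad\frac n{b_n^2}\sum_{\sqrt n<i\le n}\frac1i\le\sum_{i>\sqrt n}\frac1{b_i^2}.$$

Hence

$$\sum_j\frac{2^j\lambda_{2^j}^2}{b_{2^j}^2}<\infty,\qquad\lambda_n^2+\log n=o(b_n^2/n).\tag{13}$$

*The upper limit.* Fix $\epsilon>0$ and put $\tau_j=\epsilon b_{2^j}/(16\lambda_{2^j}^2)$. For $2^{j-1}<n\le2^j$,

$$\sum_iW_{ni}(\varepsilon_i-\tau_j)^+\le\frac2{b_{2^j}}\sum_{i\le2^j}(\varepsilon_i-\tau_j)^+.$$

The right side has mean at most $2^{j+1}/(b_{2^j}\tau_j)$. These means are summable by (13), so the right side tends to zero a.s.

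Let $T_n=\sum_iW_{ni}\min\{\varepsilon_i,\tau_j\}$ and $s=(\lambda_n^2+2\log n)/\epsilon$. Then $ET_n\le0$, and each summand of $sT_n$ is at most

$$a_n=\frac18+\frac{\log n}{4\lambda_n^2}.$$

Considering separately the cases $\lambda_n^2\ge\log n$ and $\lambda_n^2<\log n$, we find

$$se^{a_n}=O(\lambda_n^2+n^{1/4}\log n)=o(b_n).$$

Since $\sum_iW_{ni}^2\le1/b_n$, (5) shows that for large $n$,

$$P(T_n\ge2\epsilon)\le\exp\{\lambda_n^2-2s\epsilon+s^2e^{a_n}/b_n\}\le e^{\lambda_n^2-s\epsilon}=n^{-2}.$$

As $\epsilon$ is arbitrary, $\limsup\sum_iW_{ni}\varepsilon_i\le0$ a.s.

*The lower limit.* We pass to the complementary weights $b_n^{-1}-W_{ni}$, which are nonnegative. Fix $\tau\ge1$ and put $X_i=\min\{\varepsilon_i,\tau\}-E\min\{\varepsilon_i,\tau\}$. This sequence belongs to $\mathcal U$ and satisfies $EX_i^2\le1$, $X_i\le2\tau$ and $\varepsilon_i\ge X_i-1/\tau$. Therefore

$$\sum_iW_{ni}\varepsilon_i\ge\frac1{b_n}\sum_{i\le n}X_i-T_n'-\frac1\tau,\qquad T_n'=\sum_{i\le n}\Big(\frac1{b_n}-W_{ni}\Big)X_i.\tag{14}$$

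The first term on the right tends to zero a.s. by Theorem 7(i).

For $T_n'$, take $s=\epsilon b_n^2/(2n)$. The summands of $sT_n'$ are at most $\tau\epsilon b_n/n$, which is eventually below $1$. By (5) and (13), for large $n$,

$$P(T_n'\ge\epsilon)\le\exp\{\lambda_n^2-\epsilon^2b_n^2/(4n)\}\le n^{-2}.$$

Thus $\limsup T_n'\le0$ a.s., and (14) gives $\liminf\sum_iW_{ni}\varepsilon_i\ge-1/\tau$ a.s. Letting $\tau\to\infty$ finishes the proof. □

We turn to rates. A lower bound for all estimators requires errors that can imitate a change in $f$ exactly. The next lemma supplies them. It offsets the positive dependence caused by a rare downward shift with the negative dependence of balanced signs.

**Lemma 9.** *Let $k$ be even, $0<h\le1$, $\ell\ge0$, and $0\le\phi_i\le h/2$ for $i\le k$. Put*

$$\gamma=\frac1{6kh^2},\qquad p=\min\big\{\tfrac12,\ \max\{\gamma,\sqrt{\gamma\ell}\}\big\}.$$

*Let $(s_1,\dots,s_k)$ be uniform over the sign vectors with sum zero, let $\zeta_1,\dots,\zeta_k$ be standard exponential variables, and let $\xi$ be Bernoulli with mean $p$. Assume that the sign vector, the $\zeta_i$ and $\xi$ are mutually independent. Then*

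$$\big(s_i\zeta_i-(\xi-p)\phi_i\big)_{i\le k}\tag{15}$$

*has mean zero and upper coefficient $e^\ell$.*

*Proof.* The mean is clearly zero. Write $\eta_i=s_i\zeta_i$ and $\bar F(t)=P(\eta_i>t)$. For a vector $v$, let $Q(v)=\sum_{i<j}v_iv_j$.

*Step 1: a strengthened orthant inequality.* Let $u(t)=e^{-|t|}/(2\bar F(t))$. This equals $e^t/(2-e^t)$ for $t<0$ and $1$ for $t\ge0$, so it is nondecreasing with values in $(0,1]$. Given the signs, the events $\{\eta_i>t_i\}$ are independent with probabilities $\bar F(t_i)(1+s_iu_i)$, where $u_i=u(t_i)$. We claim that

$$P(\eta_i>t_i\text{ for all }i)\le e^{-Q(u_1,\dots,u_k)/(3k)}\prod_i\bar F(t_i).\tag{16}$$

Take independent Bernoulli variables $\chi_i$ with means $u_i$, independent of the signs. Put $N=\sum_i\chi_i$ and $Z=\binom N2$. Given the $\chi_i$, the mean of $\prod_i(1+s_i\chi_i)$ is zero if $N>k/2$. Otherwise it equals

$$\prod_{l=0}^{N-1}\Big(1-\frac l{k-l}\Big)\le e^{-Z/k}.$$

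Hence $E\prod_i(1+s_iu_i)\le m(1/k)$, where $m(y)=Ee^{-yZ}$.

We estimate $m$ by the differentiation argument of Janson [18]. Let $Z_{ij}$ count the pairs of successes that involve neither $i$ nor $j$. It is independent of $\chi_i\chi_j$, and $Z_{ij}\le Z\le Z_{ij}+2k$. So for $y\ge0$,

$$-m'(y)=\sum_{i<j}E[\chi_i\chi_je^{-yZ}]\ge e^{-2ky}\,Q(u_1,\dots,u_k)\,m(y).$$

Divide by $m(y)$ and integrate over $[0,1/k]$. Since $(1-e^{-2})/2>1/3$, this proves (16).

*Step 2: the effect of the shift.* Constant translations preserve upper coefficients, so consider the vector $(\eta_i-\xi\phi_i)$. Fix thresholds $t_i$ and put $v_i=1-\bar F(t_i+\phi_i)/\bar F(t_i)\in[0,1)$. Integrating the density $e^{-|t|}/2$ gives

$$v_i\le\phi_ie^{\phi_i}u(t_i)\le hu(t_i)\le hu(t_i+\phi_i).$$

Apply (16) at $(t_i)$ and at $(t_i+\phi_i)$. The joint upper orthant probability, divided by the product of the marginal probabilities, is then at most

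$$Re^{-2\gamma Q(v)},\qquad R=\frac{1-p+p\prod_i(1-v_i)}{\prod_i(1-pv_i)}.\tag{17}$$

Relabel so that $v_1$ is the largest $v_i$. Put $\Pi_i=\prod_{l\le i}(1-v_l)$ and $D_i=1-p+p\Pi_i\le1$, with $\Pi_0=D_0=1$. Since $D_i=D_{i-1}-pv_i\Pi_{i-1}$ and $p\le1/2$,

$$\frac{D_i}{D_{i-1}(1-pv_i)}\le\frac{1-pv_i\Pi_{i-1}}{1-pv_i}\le1+2pv_i(1-\Pi_{i-1}).$$

Multiplying over $i$ gives $\log R\le2p\sum_{i\ge2}v_i(1-\Pi_{i-1})$. Now $1-\Pi_{i-1}\le\min\{1,\sum_{l<i}v_l\}$. Also $(\sum_{i\ge2}v_i)^2\le2Q(v)$, because $v_i^2\le v_1v_i$. With $y=\sqrt{Q(v)}$, it follows that

$$\log R-2\gamma Q(v)\le2p\min\{y^2,\sqrt2\,y\}-2\gamma y^2.$$

If $p\le\gamma$, the right side is nonpositive. Otherwise $p\le\sqrt{\gamma\ell}$, and it is at most $p^2/\gamma\le\ell$. In both cases the bound in (17) is at most $e^\ell$. □

From now on, $A=[0,1]$ and $x_{ni}=i/n$. The proof below combines Lemma 9 with the standard device of choosing a regression function at random across scales; see [19, Chapter 3].

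**Theorem 10.** *Assume $(B)$ and $J(b)=\infty$. Put $r_n=\sqrt{b_n/n}$ and fix $x\in(0,1]$. There is an error sequence in $\mathcal U$ with $\sup_nEe^{|\varepsilon_n|/2}<\infty$ and the following property. For any Borel maps $T_n:\mathbb R^n\to\mathbb R$, some $1$-Lipschitz function $f$ satisfies*

$$P\Big(\limsup_{n\to\infty}\frac{|T_n(Y_{n1},\dots,Y_{nn})-f(x)|}{r_n}=\infty\Big)\ge\frac1{50}.\tag{18}$$

The error law is chosen before the estimator, so the conclusion holds even when that law is known.

*Proof.* Constants may depend on $x$. For $h\in\{2^{-1},2^{-2},\dots\}$ and $t\in\mathbb R$, define

$$\psi_h(t)=\min\{h/2,\ (h-|t-x|)^+\}.$$

As a function of $|t-x|$, this has slope $-1$ on $(h/2,h)$ and is constant on either side of that interval. These intervals are disjoint, so $f_\theta=\sum_h\theta_h\psi_h$ is $1$-Lipschitz for all choices $\theta_h\in\{0,1\}$.

*Step 1: the errors.* Take $\ell_j,z_j$ from Lemma 6, and let $h_j$ be the power of $2$ in $[\sqrt{z_j/2^j},\,2\sqrt{z_j/2^j})$. Then

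$$h_j\to0,\qquad 2^jh_j\to\infty,\qquad h_j/r_{2^j}\to\infty.$$

For large $j$, put

$$m_j=2\lceil2^{j+2}h_j/x\rceil+2\asymp2^jh_j,\qquad M_j=\lfloor2^j/m_j\rfloor\asymp1/h_j,$$

and place $M_j$ disjoint windows of $m_j$ consecutive integers in $(2^j,2^{j+1}]$.

To a window $w=\{a+1,\dots,a+m_j\}$, attach the center $c_w=a+m_j/2$ and the sample size $n_w=\lceil c_w/x\rceil$. Then $2^j<n_w\le2^{j+2}/x$ and $|n_wx-c_w|\le1$. If $\psi_{h_j}(i/n_w)\ne0$, then $|i-c_w|<n_wh_j+1\le m_j/2$. Thus

$$\psi_{h_j}(i/n_w)=0\qquad\text{for all integers }i\notin w.\tag{19}$$

Fill $w$ with the vector (15), using $k=m_j$, $h=h_j$, $\ell=\ell_j/M_j$ and $\phi_i=\psi_{h_j}(i/n_w)$. Denote its Bernoulli variable by $\xi_w$, and let $p_w=E\xi_w$. Take the windows independent, and put independent variables with density $e^{-|t|}/2$ at all other indices.

Block $j$ has upper coefficient $e^{\ell_j}$, and each $|\varepsilon_i|$ is at most a standard exponential variable plus $1$. By (11), the sequence belongs to $\mathcal U$, and it has the stated exponential moments.

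With $\gamma_j=1/(6m_jh_j^2)$, we have $M_j\gamma_j\asymp2^{-j}h_j^{-4}\asymp2^j/z_j^2$. The sum of $p_w$ over block $j$ is therefore

$$\min\Big\{\frac{M_j}2,\ \max\big\{M_j\gamma_j,\sqrt{M_j\gamma_j\ell_j}\big\}\Big\}\ge c\min\Big\{1,\frac{2^j}{z_j^2}+\frac{\sqrt{2^j\ell_j}}{z_j}\Big\}.$$

By (11), $\sum_wp_w=\infty$.

*Step 2: indistinguishable configurations.* Let the $\theta_h$ be independent Bernoulli variables with mean $1/2$, independent of the errors, and take $f=f_\theta$. For a window $w$ in block $j$, define

$$F_w=\big\{|T_{n_w}(Y_{n_w1},\dots,Y_{n_wn_w})-f_\theta(x)|\ge h_j/4\big\}.$$

By (15) and (19), the sample of size $n_w$ depends on $(\theta_{h_j},\xi_w)$ only through $\theta_{h_j}-\xi_w$. Changing this pair from $(0,0)$ to $(1,1)$, with all other variables fixed, leaves that sample unchanged and raises $f_\theta(x)$ by $h_j/2$. So if $F_w$ fails in the first configuration, it occurs in the second.

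The two values of the pair have probabilities $(1-p_w)/2\ge1/4$ and $p_w/2$. Hence

$$P(F_w,\ \xi_w=1)\ge p_w\,P(F_w^c,\ \theta_{h_j}=\xi_w=0)\ge p_w\big(\tfrac14-P(F_w)\big).\tag{20}$$

*Step 3: infinitely many failures.* Beyond any given block, choose a finite set $\mathcal W$ of windows with $\Sigma=\sum_{w\in\mathcal W}p_w\ge1$. Put $F=\bigcup_{w\in\mathcal W}F_w$ and $\Xi=\sum_{w\in\mathcal W}\xi_w$. Then $E\Xi^2\le\Sigma+\Sigma^2\le2\Sigma^2$. Summing (20) and applying the Cauchy–Schwarz inequality, we get

$$\Sigma\big(\tfrac14-P(F)\big)\le E[\Xi I(F)]\le\Sigma\sqrt{2P(F)}.$$

This forces $P(F)\ge1/50$. Consequently, infinitely many $F_w$ occur with probability at least $1/50$. By Fubini's theorem, the same holds for some fixed $\theta$. Since $r_{n_w}\le r_{2^j}=o(h_j)$, (18) follows. □

The nearest neighbor estimator shows that Theorems 8 and 10 are both exact. For integers $1\le k_n\le n$, let $\widetilde f_n(x)$ be the average of $Y_{ni}$ over the $k_n$ design points nearest to $x$, with ties resolved to the left.

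**Corollary 11.** *Assume $(B)$, and put $r_n=\sqrt{b_n/n}$.*

(i) *Let $J(b)<\infty$, $b_n=O(k_n)$ and $k_n=o(n)$. For all errors in $\mathcal U$ and all continuous $f$,*

$$\sup_x|\widetilde f_n(x)-f(x)|\to0\quad\text{a.s.}$$

(ii) *Let $J(b)<\infty$ and $k_n\asymp nr_n$. For all errors in $\mathcal U$ and all Lipschitz $f$,*

$$\sup_x|\widetilde f_n(x)-f(x)|=O(r_n)\quad\text{a.s.}$$

(iii) *Let $J(b)=\infty$ and $k_n=O(b_n)$. There is a sequence of fair signs in $\mathcal U$ such that, almost surely, for every continuous $f$ and every $x\in(0,1]$,*

$$\liminf_{n\to\infty}\big(\widetilde f_n(x)-f(x)\big)=-1.$$

*Proof.* The selected indices are consecutive and lie within distance $k_n$ of $nx$. Hence

$$\sup_x|\widetilde f_n(x)-f(x)|\le\sup_{|s-t|\le k_n/n}|f(s)-f(t)|+\frac2{k_n}\max_{k\le n}|S_k|.$$

Parts (i) and (ii) follow from Theorem 7(i), using $b_n/(nr_n)=r_n$ for (ii).

For (iii), take the signs of Theorem 7(ii). Let $m$ be the midpoint of a negative run of length at least $2z_j$ in block $j$, and put $n=\lceil m/x\rceil$. Then $2^j<n\le2^{j+2}/x$, so

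$$k_n\le Cb_n\le(4C/x)\,b_{2^j}=o(z_j).$$

The selected indices lie within $k_n+1$ of $m$, so for large $j$ they all lie in the run. The average error therefore equals $-1$ infinitely often, and it is never smaller. The bias tends to zero, which proves (iii). □

When $k_n\asymp b_n$, the nearest neighbor weights satisfy $(A_1)$–$(A_3)$. Part (iii) thus shows that $J(b)<\infty$ is necessary in Theorem 8.

**Remark 12.** The weights in [2] correspond to $b_n\asymp n^{1/2}\log^{3/2}n$. By (12), the exact one-sided condition for them is

$$\sum_{n\ge2}\frac{\sqrt{\log g_U(n)}}{n\log^2n}<\infty.$$

So in model (1), Theorem 6 of [2] holds with no assumption on $g_L$ whenever $\log g_U(n)=O(\log^an)$ for some $a<2$. This one-sided statement fails at $a=2$. For the choice $k_n\asymp n^{5/8}$ in [2, Corollary 8], the exact condition is $\sum n^{-9/8}\sqrt{\log g_U(n)}<\infty$.

**Remark 13.** For NUOD errors, Lipschitz $f$, $x\in(0,1]$ and $\nu\ge0$, the almost sure rate $n^{-1/4}\log^\nu n$ can be guaranteed exactly when $\nu>1/4$. Bounded variances suffice for the upper bound, and the lower bound holds with exponential tails. This loss does not appear in pointwise mean square error. NUOD variables have nonpositive covariances, so $k_n\asymp n^{2/3}$ still gives root mean square error $O(n^{-1/3})$ at every point.

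**Remark 14.** The model in [2] is stated for rows that merely have the same law as $(\varepsilon_1,\dots,\varepsilon_n)$, although its use of Kronecker's lemma requires a single sequence, as in (1). Under one-sided dependence the single-sequence assumption cannot be dropped.

To see this, join independent sign vectors from (8) with $d=1$ and $k=3^j$, $j\ge1$. The resulting sequence is NUOD. Fix $x\in(0,1]$ and $k_n=o(n)$. For large $j$, there are at least $c3^j$ sample sizes for which all selected indices lie in the $j$th vector. That vector is entirely negative with probability $1/(3^j+1)$. Hence, for $f=0$,

$$\sum_nP\big(\widetilde f_n(x)=-1\big)=\infty.$$

With independent rows, the nearest neighbor estimator is therefore not strongly consistent for any $k_n=o(n)$.
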